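# The Exact Worst-Case Local Rate of Mehrotra-Type Algorithms with a Postponed Barrier Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Salahi and Terlaky proposed two feasible Mehrotra-type algorithms that first fix a target step size and then take the smallest barrier parameter for which this step stays in the wide neighborhood $\mathcal N_\infty^-(\gamma)$. They stated that both converge superlinearly, and asked how the target and $\gamma$ should be tuned. We determine the best local rate that tuning the target can guarantee. For $n\ge 5/(1-\gamma)$ variables and nonnegative barrier parameters the rate is linear, even if the target is chosen freely at every iteration. The ratio is exactly $1-\alpha^*$, for an explicit $\alpha^*\sim 2\sqrt{(1-\gamma)/n}$. Thus the superlinear convergence claim fails. The same ratio is the worst case when the step size and a barrier parameter of either sign jointly minimize the next gap. For the first algorithm and $\gamma<3/4$, a ratio of $1-O(n^{-1/2})$ can also follow a start on the central path.

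With the original fixed targets, the bounds $O(n^2\log\frac n\epsilon)$ and $O(n\log\frac n\epsilon)$ are attained as $\epsilon\to0$. For fixed $\gamma<4/5$ and large $n$, the threshold for a fixed target to always reduce the gap is $(32\gamma(4-5\gamma)+o(1))/n^2$ for the first algorithm and $\Theta(1/n)$ for the second. For $\gamma>4/5$ and large $n$, no target always reduces it.

**Keywords:** Linear Optimization, Mehrotra-Type Algorithm, Wide Neighborhood, Rate of Convergence, Lower Bounds.

**AMS Subject Classification:** 90C05, 90C51

## 1 Introduction

Our setting is the *Linear Optimization* (LO) pair

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ has full row rank and $n\ge3$ columns. We assume that there is an *interior point*, that is, a feasible pair with $x,s>0$. Since $s$ determines $y$, we omit $y$. The central path consists of the interior points at which the products $x_is_i$ are all equal. With $\mu_g=x^Ts/n$ and $\gamma\in(0,1)$, its wide neighborhood is

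$$\mathcal N_\infty^-(\gamma)=\{(x,s)\text{ interior}:\ x_is_i\ge\gamma\mu_g\text{ for all }i\}.$$

Algorithms of Mehrotra's type [5] solve a predictor system

$$A\Delta x^a=0,\quad A^T\Delta y^a+\Delta s^a=0,\quad s\Delta x^a+x\Delta s^a=-xs,\tag{1}$$

and move along the solution of a corrector system

$$A\Delta x=0,\quad A^T\Delta y+\Delta s=0,\quad s\Delta x+x\Delta s=\mu e-xs-\omega\,\Delta x^a\Delta s^a.\tag{2}$$

A step of size $\alpha$ replaces $\mu_g$ by $\mu_g(\alpha)=(1-\alpha)\mu_g+\alpha\mu$.

Salahi, Peng and Terlaky [8] showed that Mehrotra's rule for $\mu$ can force very short steps, and added a safeguard. Salahi and Terlaky [9] removed the safeguard by choosing the step size before $\mu$. Their scheme is the following, where $\alpha_a$ is the largest step along (1) that preserves nonnegativity.

> **Algorithms 1 and 2 of [9]**
>
> **Input:** $\gamma$ and a point of $\mathcal N_\infty^-(\gamma)$. Repeat the following two steps.
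>
> **Predictor step.** Solve (1). Put $\omega=1$ in Algorithm 1 and $\omega=\alpha_a$ in Algorithm 2.
>
> **Corrector step.** For the target $\alpha_t\in(0,1]$, find
> $$\mu_t=\min\{\mu\ge0:\ (x+\alpha_t\Delta x,\ s+\alpha_t\Delta s)\in\mathcal N_\infty^-(\gamma)\}.\tag{3}$$
> With $\mu=\mu_t$, take the largest step $\alpha_c\le1$ that ends in $\mathcal N_\infty^-(\gamma)$.

In [9] the subproblem is printed without a sign constraint, although the analysis exhibits only positive values of $\mu$. We require $\mu\ge0$ unless we say otherwise. A *run* is a sequence of iterates obtained with any targets for which (3) is solvable. The targets may change at each iteration and may depend on the whole problem. If admissible steps approach an optimal pair as $\alpha\to1$, we regard the problem as solved.

Theorems 2.6 and 3.6 of [9] give $O(n^2\log\frac n\epsilon)$ iterations for Algorithm 1 with $\alpha_t=\gamma^2/n^2$ and $\gamma<0.68$, and $O(n\log\frac n\epsilon)$ for Algorithm 2 with $\alpha_t=\gamma^2/n$ and $\gamma<0.62$. Theorem 4.1 there asserts superlinear convergence, and its proof uses targets that tend to one. The paper ends by asking how to tune $\alpha_t$ and $\gamma$.

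We answer the worst-case form of this question. The key quantity is

$$\alpha^*=\frac{2(n-\gamma)}{n\,(1+\sqrt\kappa)},\qquad \kappa=\frac{(n-2)(n-2\gamma)}{n-(n-1)\gamma}.\tag{4}$$

Near the optimal set of any problem, every target below $\alpha^*$ can be used with $\mu_t=O(\mu_g^2)$. If $n(1-\gamma)\ge5$, no larger number has this property. More strongly, for each $\alpha'>\alpha^*$ there is a two-dimensional problem and an open set of starting points from which no run ever takes a step of size $\alpha'$. We also find the thresholds beyond which a fixed target can fail to reduce the gap.

Several earlier works are related. Gonzaga's largest step algorithm [4] minimizes $\mu$ for a full Newton step in a narrow neighborhood. Villas-Bôas and Perin [11] postpone both parameters, and Yang [13] optimizes them jointly in a narrow neighborhood. Cartis [3] gave examples on which a Mehrotra-type method with a different choice of $\mu$ fails to converge. The lower bounds of Todd and Ye [10], Mut and Terlaky [6], and Allamigeon et al. [1] count the iterations needed to cross a finite range of gaps. Our examples stay slow for the entire tail of the run. We use the known fact that, near optimality, centering moves the large variables along the optimal face; see Bonnans and Gonzaga [2]. We compute the extreme effect of this motion and show that rule (3) can be unable to escape it.

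Section 2 describes one step. Section 3 proves that the ratio $1-\alpha^*$ is attainable, and Section 4 that it is best possible. Section 5 treats central starting points and Section 6 fixed targets. Section 7 lists what remains open. Two technical lemmas are proved in the Appendix.

**Some Notations:**

- Products, quotients and powers of vectors are componentwise. The all-one vector is $e$ and the unit vectors are $e_i$.
- $w=xs/\mu_g$ and $\sigma=\mu/\mu_g$. Thus $e^Tw=n$.
- $\langle a,a'\rangle_w=\sum_iw_ia_ia'_i$, with norm $\|\cdot\|_w$.
- $(B,N)$ is the optimal partition: some optimal pair has $x_B^*>0$ and $s_N^*>0$ [7, 12].
- Within the proofs of Sections 2–5 and the Appendix, constants in $O(\cdot)$ may depend on the problem and on $\gamma$.

## 2 The Corrector Step

Let $U$ be the projector onto $\{u:A(xu)=0\}$ that is orthogonal for $\langle\cdot,\cdot\rangle_w$. If the last right-hand side of the Newton system is $xs\,r$, then the relative directions $u=\Delta x/x$ and $v=\Delta s/s$ are $u=Ur$ and $v=r-Ur$.

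Let $(u^a,v^a)$ correspond to $r=-e$, and put $\pi=u^av^a$. Then $\pi_i\le1/4$. Let $(u^0,v^0)$ correspond to $r=-e-\omega\pi$, and $(u^c,v^c)$ to $r=w^{-1}$. The solution of (2) is $(u^0+\sigma u^c,\ v^0+\sigma v^c)$. Define

$$d=-w(u^0v^c+v^0u^c),\quad h=-wu^cv^c,\quad \chi=u^0v^0-\omega\pi,\quad \ell(\alpha)=(1-\alpha)\omega\pi-\alpha\chi.$$

**Lemma 2.1** *Let $f_i(\alpha,\sigma)=[(x_i+\alpha\Delta x_i)(s_i+\alpha\Delta s_i)-\gamma\mu_g(\alpha)]/\mu_g$. Then*

$$f_i=(1-\alpha)(w_i-\gamma)+\alpha\left[(1-\gamma-\alpha d_i)\sigma-\alpha h_i\sigma^2-w_i\ell_i(\alpha)\right].\tag{5}$$

*If $\sigma\ge0$, $\alpha\in(0,1]$ and $\mu_g(\alpha)>0$, the new point lies in $\mathcal N_\infty^-(\gamma)$ exactly when all $f_i\ge0$.*

**Proof:** Expanding $w_i(1+\alpha u_i)(1+\alpha v_i)-\gamma(1-\alpha+\alpha\sigma)$ gives (5). If $f_i\ge0$, the factors $1+\alpha u_i$ and $1+\alpha v_i$ have a positive product. Their sum is at least $2-5\alpha/4>0$, so both are positive. □

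If $B$ or $N$ is empty, then $\pi=0$ and the step with $\mu=0$ solves the problem. We exclude this case. Put

$$\delta_i=w_iu_i^c\quad(i\in B),\qquad \delta_i=w_iv_i^c\quad(i\in N).$$

These numbers are bounded, because $U$ is an orthogonal projector and $\gamma\le w_i\le n$. Lemma 8.1 and the identity $u^c+v^c=w^{-1}$ give

$$\pi=O(\mu_g),\quad\chi=O(\mu_g),\quad d_i=\delta_i+O(\mu_g),\quad h_i=\delta_i(\delta_i-1)/w_i.\tag{6}$$

**Remark 2.2** The product $\Delta x_i\Delta s_i$ contains the term $-d_i\mu$. When the optimal solution is not unique, this term can be of order $\mu$. It is missing from the estimate in the proof of Theorem 4.1 of [9]. By (5), if $\alpha d_i>1-\gamma$, a small positive barrier parameter makes the $i$th constraint harder to satisfy.

## 3 An Attainable Rate

Put $D^*=(1-\gamma)/\alpha^*$. Note that $\alpha^*<1$, since $\kappa\ge1$. The next lemma bounds $d_i$ for the constraints that are nearly active.

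**Lemma 3.1** *For every problem and every $D>D^*$ there is $\eta>0$ such that $d_i\le D$ at all points of $\mathcal N_\infty^-(\gamma)$ with $\mu_g\le\eta$ and $w_i\le\gamma+\eta$.*

**Proof:** Let $i\in B$. The case $i\in N$ follows by exchanging $U$ and $I-U$. Choose $l\in N$, let $J$ consist of all indices except $l$, and put $\Omega=n-w_l$. Define vectors that vanish at $l$ and are given on $J$ by

$$a=\frac{e_i}{w_i}-\frac e\Omega,\qquad a'=w^{-1}-\frac{(n-1)e}\Omega.\tag{7}$$

Let $E_B$ be the coordinate projector onto $B$, and $M=E_BUE_B$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle_w$ with spectrum in $[0,1]$, so $\|2M-I\|_w\le1$. Also $Me_l=0$. By Lemma 8.1, $Me=O(\mu_g)$ and $E_BU=M+O(\mu_g)$. Therefore

$$\delta_i=w_i\langle a,Ma'\rangle_w+O(\mu_g)\le\Phi(w)+O(\mu_g),\qquad \Phi(w)=\frac{w_i}2\left(\langle a,a'\rangle_w+\|a\|_w\|a'\|_w\right).$$

The function $\Phi$ is continuous on the compact set $\{w\ge\gamma e,\ e^Tw=n\}$. By (6), it suffices to prove $\Phi(w)\le D^*$ when $w_i=\gamma$.

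Put $E=\Omega-(n-1)\gamma$, so that $0\le E\le n(1-\gamma)$. Then

$$\langle a,a'\rangle_w=\frac E{\gamma\Omega},\qquad \|a\|_w^2=\frac{\Omega-\gamma}{\gamma\Omega},\qquad \|a'\|_w^2=\sum_{j\in J}\frac1{w_j}-\frac{(n-1)^2}\Omega\le\frac{(n-2)E^2}{\gamma(\gamma+E)\Omega}.$$

The inequality holds because the convex sum is largest when all weights in $J$ but one equal $\gamma$. Hence

$$\Phi(w)\le\frac E{2\Omega}+\frac12\sqrt{(n-2)\cdot\frac E\Omega\cdot\frac E{E+\gamma}\cdot\Big(1-\frac\gamma\Omega\Big)}.$$

Since $\Omega=E+(n-1)\gamma$, the right-hand side increases with $E$. At $E=n(1-\gamma)$ it equals $D^*$. □

**Theorem 3.2** *Fix a problem and a target $\alpha_t<\alpha^*$. For either algorithm, at every point of $\mathcal N_\infty^-(\gamma)$ with sufficiently small gap, (3) is solvable, $\mu_t=O(\mu_g^2)$, and*

$$\mu_g(\alpha_c)/\mu_g\le1-\alpha_t+O(\mu_g).$$

**Proof:** Choose $D>D^*$ with $\alpha_tD<1-\gamma$, and take $\eta$ from Lemma 3.1. Try $\sigma=C\mu_g$. If $w_i\le\gamma+\eta$, the bracket in (5) is at least

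$$(1-\gamma-\alpha_tD)C\mu_g-O(\mu_g)-O(C^2\mu_g^2).$$

This is positive when $C$ is a large constant and $\mu_g$ is small. For the other indices, $f_i\ge(1-\alpha_t)\eta-O(\mu_g)>0$. Thus $\mu_t\le C\mu_g^2$, and the last claim follows from $\alpha_c\ge\alpha_t$. □

## 4 The Rate Cannot Be Improved

Our examples have the form

$$\min\{\bar c^{\,T}z:\ x_B=p+tq+Gz\ge0,\ z\ge0,\ t\in\mathbb R\},\tag{8}$$

where $p,\bar c>0$ and $q$ has entries of both signs. Eliminating $t$ gives a standard problem in $x=(x_B,z)$. Its dual equations are

$$q^Ts_B=0,\qquad s_N=\bar c-G^Ts_B.$$

Interior points exist, and $x^*=(p,0)$, $s^*=(0,\bar c)$ is an optimal pair. Given a weight vector $\bar w$, put

$$\mathcal R(\eta)=\{(x,s)\in\mathcal N_\infty^-(\gamma):\ \mu_g+\|x_B-p\|+\|w-\bar w\|<\eta\}.$$

All limits at a point of $\mathcal R(\eta)$ below are taken as $\eta\to0$.

The following lemma shows how one constraint can stay active forever. Rule (3) uses just enough centering to satisfy this constraint, and the total amount is too small to move the iterates out of $\mathcal R(\eta)$.

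**Lemma 4.1** *Let $1\in B$, $\bar w_1=\gamma$, and $\bar w_i>\gamma$ for $i\ne1$. Suppose that for some $D>1$ and $\eta>0$,*

$$\delta_1\ge D,\quad d_1\ge D,\quad \pi_1\ge\eta\mu_g,\quad \chi_1<0\qquad\text{on }\mathcal R(\eta).\tag{9}$$

*Then there is $\eta'>0$ with the following property. A run that starts in $\mathcal R(\eta')$ with $w_1\le\gamma+\mu_g^2$ stays in $\mathcal R(\eta)$, and each of its steps has $\alpha_c<(1-\gamma)/D$ and ends with $w_1=\gamma$. If a step starts with $w_1=\gamma$ or has $\alpha_t\ge\sqrt{\mu_g}$, then $\alpha_c=\alpha_t$, and no negative $\mu$ is feasible for its target.*

**Proof:** We may decrease $\eta$ as needed. Consider a point of $\mathcal R(\eta)$ with $w_1\le\gamma+\mu_g^2$, and write

$$f_1/\alpha=\beta\sigma-\alpha h_1\sigma^2-\Gamma,\qquad \beta=1-\gamma-\alpha d_1,\qquad \Gamma=w_1\ell_1(\alpha)-\frac{(1-\alpha)(w_1-\gamma)}\alpha.$$

By (6) and (9), $h_1$ is bounded below by a positive constant and $\Gamma\le O(\mu_g)$. Moreover, $\Gamma>0$ if $w_1=\gamma$ or $\alpha\ge\sqrt{\mu_g}$.

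Suppose first that $\Gamma>0$ at $\alpha=\alpha_t$. Since (3) is solvable, $\beta>0$. Thus $\alpha_t<(1-\gamma)/D$, and no $\sigma\le0$ is feasible. The smaller root $\sigma_-$ of $f_1(\alpha_t,\cdot)$ satisfies

$$0<\sigma_-\le\min\Big\{\frac{2\Gamma}\beta,\ \sqrt{\frac\Gamma{\alpha_th_1}}\Big\}=O(\sqrt{\mu_g}).$$

This estimate is uniform in $\alpha_t$: use the first bound if $\alpha_td_1\le(1-\gamma)/2$, and the second otherwise. For $i\ne1$,

$$f_i(\alpha_t,\sigma_-)\ge(1-\alpha_t)(w_i-\gamma)-O(\sqrt{\mu_g})>0.$$

Hence $\mu_t=\sigma_-\mu_g$. As a function of $\alpha$, $f_1(\alpha,\sigma_-)$ has degree at most two. It is nonnegative at $0$, zero at $\alpha_t$, and negative at $1$. It is therefore negative on $(\alpha_t,1]$. So $\alpha_c=\alpha_t$, and the step ends with $w_1=\gamma$.

If instead $\Gamma\le0$ at $\alpha_t$, then $\alpha_t<\sqrt{\mu_g}$ and $\mu_t=0$. All steps of size at least $\sqrt{\mu_g}$ violate the first constraint, and all shorter ones satisfy the others strictly. Thus $\alpha_c<\sqrt{\mu_g}$, and again the step ends with $w_1=\gamma$.

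In both cases $\sigma=O(\sqrt{\mu_g})$ and $\alpha_c<1-\gamma$. By (5) and Lemma 8.2, the step changes $w$ and $x_B$ by $O(\alpha_c\sqrt{\mu_g})$. It decreases $\sqrt{\mu_g}$ by at least $\alpha_c\sqrt{\mu_g}/4$. The total change of $w$ and $x_B$ over any number of steps is therefore $O\big(\sqrt{\mu_g^0}\big)$, where $\mu_g^0$ is the initial value. For small $\eta'$, induction keeps the run in $\mathcal R(\eta)$. □

We now construct the examples. **For the rest of this section let $n(1-\gamma)\ge5$.** With $E=n(1-\gamma)$ we have $1+\sqrt\kappa\ge1+(n-2)/\sqrt{E+1}\ge n/\sqrt{E+1}$, so

$$D^*\ge\frac{E}{2\sqrt{E+1}}>1.$$

Take $B=\{1,\dots,n-1\}$ and the two-dimensional problem

$$\min\{z:\ e+tq+zg\ge0,\ z\ge0\}.\tag{10}$$

Let $w^*$ have $w^*_{n-1}=\gamma+E$ and all other entries $\gamma$. For $i=1$ and $l=n$, the proof of Lemma 3.1 gives $\Phi(w^*)=D^*$. Given $D\in(1,D^*)$, choose $\bar w$ close to $w^*$ with

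$$e^T\bar w=n,\qquad\bar w_1=\gamma<\bar w_2=\dots=\bar w_{n-2},\qquad \bar w_n\ge\gamma,\qquad\Phi(\bar w)>D.$$

Form $a,a'\in\mathbb R^B$ by (7) at $\bar w$, and set

$$q=a/\|a\|_{\bar w}+a'/\|a'\|_{\bar w}.$$

Then $\langle q,e\rangle_{\bar w}=0$. Also $q_1>0$, $q_2=q_3>0$ and $q_{n-1}<0$. Only the sign of $q_2$ needs a computation. At $w^*$ we have $a_2<0<a_2'$ and, with $\Omega=n-\gamma$,

$$\frac{(a_2')^2}{\|a'\|_{w^*}^2}=\frac{\gamma+E}{\gamma(n-2)\Omega}>\frac1{(n-2)\Omega}>\frac\gamma{(\Omega-\gamma)\Omega}=\frac{a_2^2}{\|a\|_{w^*}^2}.$$

The sign persists for $\bar w$ close to $w^*$.

Let $\bar P$ be the $\bar w$-orthogonal projector onto $q$, and suppose $\langle q,g\rangle_{\bar w}=0$. Lemma 8.2 gives

$$\delta_1,\,d_1\to\gamma\langle a,\bar Pa'\rangle_{\bar w}=\Phi(\bar w),\qquad \frac{\pi_1}{\mu_g}\to\bar w_ng_1,\qquad \frac{\pi_n}{\mu_g}\to-\langle e,g\rangle_{\bar w}.\tag{11}$$

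We shall take $g=e_2-e_3+O(\theta)$ with $\theta>0$ small. The last two limits in (11) are then $O(\theta)$. The same lemma gives, for both algorithms,

$$\frac{\chi_1}{\mu_g^2}=-\frac{2\bar w_n^2\,\bar w_2\,q_1q_2}{\|q\|_{\bar w}^2}+O(\theta)+o(1),\qquad \frac{\chi_n}{\mu_g^2}=-2\bar w_n\bar w_2+O(\theta)+o(1).\tag{12}$$

Both are negative when $\theta$ and $\eta$ are small.

To obtain starting points, recall that $(x,s)\mapsto xs$ is a homeomorphism from the interior points onto the positive orthant [7]. At the point with $xs=\mu_g\bar w$ we have $z=O(\mu_g)$, and $q^Ts_B=0$ reads

$$\sum_{i\in B}\frac{\bar w_iq_i}{1+tq_i+zg_i}=0.$$

The left-hand side is strictly decreasing in $t$ and vanishes at $t=z=0$. Hence $t\to0$ as $\mu_g\to0$, and these points enter every $\mathcal R(\eta)$.

**Theorem 4.2** *Let $n(1-\gamma)\ge5$ and $\alpha'\in(\alpha^*,1)$. There is a problem (10) and a relatively open set of starting points in $\mathcal N_\infty^-(\gamma)$, containing points of arbitrarily small gap, such that the following holds for both algorithms.*

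*(a) In every run, with any targets, all steps have $\alpha_c<\alpha'$. Consequently $\mu_g^{k+1}>(1-\alpha')\mu_g^k$ for all $k$.*

*(b) Fix $\alpha_t<\alpha^*$. If the initial gap is small enough, then $\alpha_c=\alpha_t$ at every iteration, and reaching $x^Ts\le\epsilon$ takes*

$$\frac{\log(1/\epsilon)}{|\log(1-\alpha_t)|}+O(1)$$

*iterations as $\epsilon\to0$. This remains true if (3) allows negative $\mu$.*

**Proof:** Choose $D\in(1,D^*)$ with $(1-\gamma)/D<\alpha'$. Take $\bar w_n>\gamma$ and $g=e_2-e_3+\theta e$. For small $\theta$ and $\eta$, (11) and (12) imply (9). The starting points are those of $\mathcal R(\eta')$ with $\gamma<w_1<\gamma+\mu_g^2$. Such points are obtained by slightly perturbing the ones just constructed.

Lemma 4.1 proves (a). For (b), Theorem 3.2 shows that (3) is solvable with $\sigma=O(\mu_g)$. Lemma 4.1 gives $\alpha_c=\alpha_t$ and excludes negative $\mu$. The ratios of successive gaps are thus $1-\alpha_t+O(\mu_g^k)$, and the errors are summable. □

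**Corollary 4.3** *Let $n(1-\gamma)\ge5$. For either algorithm, $1-\alpha^*$ is the smallest number $R$ with the following property: on every problem with $n$ variables, from every point of $\mathcal N_\infty^-(\gamma)$ with sufficiently small gap, some choice of targets solves the problem finitely or gives $\limsup_k\mu_g^{k+1}/\mu_g^k\le R$.*

**Proof:** By Theorem 3.2, targets that increase slowly enough to $\alpha^*$ achieve $R=1-\alpha^*$. Theorem 4.2(a) excludes every smaller value. □

**Remark 4.4** Here $\sqrt\kappa\le n/\sqrt5$ and $n\ge6$, so $\alpha^*>1/n$. Part (b) therefore applies to the targets of [9], and the bounds in Theorems 2.6 and 3.6 there are attained. Part (a) covers the feasible version of the rule tested in [9], which reduces the target from $0.99$ until (3) is solvable. For the tested value $\gamma=0.001$, $\alpha^*$ is about $0.18$ at $n=100$ and $0.02$ at $n=10^4$.

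One might hope to do better by allowing negative $\mu$ and optimizing both parameters. A *greedy step* minimizes $\mu_g(\alpha)$ over all $(\alpha,\mu)\in(0,1]\times\mathbb R$ that lead to a point of $\mathcal N_\infty^-(\gamma)$. By Theorem 3.2, a convergent sequence of greedy steps has asymptotic ratio at most $1-\alpha^*$. This too is exact.

**Theorem 4.5** *Let $n(1-\gamma)\ge5$ and $\alpha'\in(\alpha^*,1)$. There is a problem (10) with starting points of arbitrarily small gap from which, for either choice of $\omega$, greedy steps exist and satisfy $\mu_g^{k+1}>(1-\alpha')\mu_g^k$ for all $k$.*

**Proof:** Choose $D$ as before, but take $\bar w_n=\gamma$. Since $q_2>0>q_{n-1}$, there is a nonzero $g'\ge0$ supported on $\{2,n-1\}$ with $\langle q,g'\rangle_{\bar w}=0$. Put

$$g=e_2-e_3-\theta g'-\theta^2e.$$

Fix $\lambda>0$ with $(1+2\lambda)(1-\gamma)/D<\alpha'$. By (11) and (12), for small $\theta$ and $\eta$ we have on $\mathcal R(\eta)$

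$$\eta\mu_g\le-\pi_1\le\lambda\pi_n,\qquad \chi_1,\chi_n<0,\qquad d_1\ge D,\qquad h_1>0.$$

In particular, $\ell_n>0$ and $\ell_1\ge-\lambda\ell_n$. Lemma 8.2 also gives $d_n,h_n=O(\mu_g)$.

Suppose $w_1=w_n=\gamma$. By Theorem 3.2 we need only consider steps that decrease the gap. These have $|\alpha\sigma|\le1$. In this range, (5) shows that $f_n\ge0$ is equivalent to $\sigma\ge\sigma_n(\alpha)$, where

$$\sigma_n(\alpha)=\frac{\gamma\ell_n(\alpha)}{1-\gamma+O(\mu_g)}>0.$$

Both $\sigma_n$ and, by implicit differentiation, its derivative are $O(\mu_g)$. If also $f_1\ge0$, then

$$(1-\gamma-\alpha d_1)\sigma\ge\gamma\ell_1\ge-\lambda\gamma\ell_n\ge-2\lambda(1-\gamma)\sigma.$$

Hence $\alpha<\alpha'$.

If $(\alpha,\sigma)$ is feasible, so is $(\alpha,\sigma_n(\alpha))$. Indeed, when $\alpha d_1>1-\gamma$, the function $f_1$ decreases for $\sigma\ge0$. When $\alpha d_1\le1-\gamma$, we have $f_1(\alpha,\sigma_n)/\alpha\ge-\gamma\ell_1-O(\mu_g^2)>0$. The constraints other than $1$ and $n$ hold strictly at $\sigma_n$.

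The ratio $1-\alpha+\alpha\sigma_n(\alpha)$ strictly decreases with $\alpha$. So the greedy step uses the largest $\alpha$ with $f_1(\alpha,\sigma_n(\alpha))\ge0$. This $\alpha$ is below $\alpha'$, and there $f_1=f_n=0$. Thus $w_1=w_n=\gamma$ at the next iterate. Since $\sigma=O(\mu_g)$, the last paragraph of the proof of Lemma 4.1 keeps the iterates in $\mathcal R(\eta)$ when we start from $xs=\mu_g\bar w$ with small $\mu_g$. □

## 5 Starting on the Central Path

The starting points above are close to the boundary of the neighborhood. We now show that Algorithm 1 can reach such a point from the central path in one step.

**Theorem 5.1** *Let $\gamma<3/4$. There is a constant $C(\gamma)$ such that, for every sufficiently large even $n$ and every $\bar\alpha<1$, some problem with $n$ variables has the following property. The pair $x=s=e$ is feasible, and in every run of Algorithm 1 from it whose first target is at most $\bar\alpha$, all steps after the first have $\alpha_c=\alpha_t\le C(\gamma)/\sqrt n$.*

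**Proof:** *The directions.* Let $|B|=|N|=n/2$ and $m=\lfloor(n/2-3)/38\rfloor$. Define $\vartheta\in\mathbb R^{n/2}$ as follows. It begins with three zeros. Then come blocks $I_0,I_1,I_2$, each of size $m$, with values $0,1,2$. These are followed by $8m$ entries $-1/2$ and $27m$ entries $-2/3$. Any remaining entries are zero. Then

$$\sum_i(\vartheta_i+\vartheta_i^2)=\sum_i\vartheta_i^3=0.\tag{13}$$

Put $p=e+\vartheta+\vartheta^2\ge\frac34e$, and

$$\zeta=e_1-e_2,\quad q''=e_1+e_2-2e_3,\quad q'=m^{-1/2}(\mathbf 1_{I_0}-2\cdot\mathbf 1_{I_1}+\mathbf 1_{I_2}),\quad q=q'+q''.$$

The vectors $\zeta,q',q''$ are orthogonal to each other and to $e$ and $\vartheta$. Also $p^Tq'=2\sqrt m$ and $(p^{-1})^Tq'=\frac{10}{21}\sqrt m$.

For small $\tau\ge0$, let $\tau'=O(\tau^2)$ be the smaller root of $2\sqrt m\,\tau'-6\tau'^2=\frac52\tau^2$, and put $\zeta'=\frac\tau2\zeta+\tau'q'$. In blocks $(B,N)$ define

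$$u^a=(\vartheta,\,-e-\vartheta),\qquad v^a=(-e-\vartheta,\,\vartheta),$$

$$u=(p-e+\tau\zeta,\,-e+\zeta'),\qquad v=(-e-\tau\zeta,\,p-e-\zeta').$$

Then $u^a+v^a=-e$ and $u+v=-e-u^av^a$. By (13) and the choice of $\tau'$, the two-column matrices $Y=[u\ \ u^a]$ and $V=[v\ \ v^a]$ satisfy $V^TY=0$.

*The problem.* The blocks $Y_N$ and $V_B$ have rank two. Let $\psi=R_1\zeta-R_2q'$, with $R_1,R_2$ to be chosen. Writing $^+$ for the pseudoinverse, put

$$G=Y_BY_N^++\left(q''\psi^T-(V_B^+)^TV_N^T\right)(I-Y_NY_N^+).$$

Then $GY_N=Y_B$, $G^TV_B=-V_N$ and $q^TV_B=0$. Consider (8) with constant vector $e-Ge$ and cost $e+G^Te$. Both depend continuously on $\tau$ and equal $p$ at $\tau=0$. The pair $x=s=e$ is feasible. At this pair, $(u^a,v^a)$ solves (1) and $(u,v)$ solves (2) with $\mu=0$.

*The first step.* Let $\tau>0$. Along $(u,v)$ the normalized products are

$$w(\alpha)=(1-\alpha)e+\alpha(p,p)+\frac{\alpha^2}{1-\alpha}\left(-\tau\zeta-\tau^2\zeta^2,\ \ p\zeta'-\zeta'^2\right).$$

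The first constraint holds exactly for $\alpha\le\alpha^\dagger$, where $(\alpha^\dagger)^2(\tau+\tau^2)=(1-\gamma)(1-\alpha^\dagger)$. On this interval all other entries are at least $\min\{\frac34,\frac{1+\gamma}2\}-O(\tau)>\gamma$. For small $\tau$ we have $\alpha^\dagger>\bar\alpha$, so $\mu_t=0$ and $\alpha_c=\alpha^\dagger$. The new point has $w_1=\gamma$. As $\tau\to0$, it satisfies $\mu_g\to0$, $x_B\to p$ and

$$w\to\bar w=\left(p-(1-\gamma)\zeta,\ \ p+\tfrac{1-\gamma}2\zeta\right).$$

*The conditions (9).* We apply Lemma 8.2 to the problem with $\tau=0$. Since $\|q/p\|_{\bar w}^2=6+\frac{52}{21}=\frac{178}{21}$, we get

$$\delta_1,\,d_1\to\tfrac5{89}\gamma\sqrt m,\qquad ((I-P)q'')_1\to\tfrac{26}{89}.$$

At $\tau=0$ we have $G^T\zeta=0$ and $G^Te=p-e$. Hence $K'e/\mu_g\to p^{-1}-e$. Also $z/\mu_g\to e+\frac{1-\gamma}2\zeta$, which is orthogonal to $q'$. So the limit of $Ke/\mu_g$ does not depend on $R_2$, and

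$$\frac{\pi_1}{\mu_g}\to C_1+\tfrac{26}{89}(1-\gamma)R_1,\qquad \frac{\chi_1}{\mu_g^2}\to C_2(R_1)-\tfrac{26}{89}\cdot\tfrac{10}{21}\sqrt m\,R_2.$$

Here $C_1$ depends on neither $R_1$ nor $R_2$, and $C_2$ does not depend on $R_2$. Choose $R_1$ to make the first limit positive, and then $R_2$ to make the second negative.

Thus (9) holds with $D=\gamma\sqrt m/18$, which exceeds $1$ for large $n$. The estimates of Lemma 8.2 are locally uniform in the data. Therefore (9) and Lemma 4.1 hold with $\eta$ and $\eta'$ independent of all small $\tau$. For small enough $\tau>0$ the first step ends in $\mathcal R(\eta')$, and Lemma 4.1 completes the proof. □

## 6 Thresholds for a Fixed Target

By Theorem 4.2(b), a small fixed target determines the worst-case speed. It remains to see how large the target may be. Call $\alpha_t$ *safe* if (3) has a solution $\mu_t<\mu_g$ at every point of $\mathcal N_\infty^-(\gamma)$, for every problem with $n$ variables. In this section $\gamma$ is fixed, $n\to\infty$, and constants do not depend on the problem.

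**Theorem 6.1** *Fix $\gamma\in(0,1)$ and $\eta\in(0,1)$. The following holds for all sufficiently large $n$.*

*(a) Let $\gamma<4/5$. For Algorithm 1, a target is safe if $n^2\alpha_t\le(1-\eta)\,32\gamma(4-5\gamma)$, and is not safe if $n^2\alpha_t\ge(1+\eta)\,32\gamma(4-5\gamma)$.*

*(b) Let $\gamma<4/5$. For Algorithm 2, a target is safe if $n\alpha_t\le\gamma(4-5\gamma)/10$, and is not safe if $n\alpha_t\ge16$.*

*(c) If $\gamma>4/5$, neither algorithm has a safe target.*

*In the safe ranges of (a) and (b), $\mu_t/\mu_g$ is bounded away from $1$ independently of $n$.*

**Proof:** Let $W=\operatorname{diag}(w)$ and $H=W^{1/2}(2U-I)W^{-1/2}$. This matrix is symmetric and orthogonal. Put $\varphi=H\sqrt w$ and $\xi=\varphi/\sqrt w$. Then

$$\|\varphi\|^2=n,\qquad \pi=(e-\xi^2)/4,\qquad \alpha_a=2/(1+\|\xi\|_\infty).$$

The scaled right-hand side of (2) is $\rho=\sigma w^{-1/2}-(1+\frac\omega4)\sqrt w+\frac\omega4\varphi\xi$, and

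$$f_i=(1-\alpha)(w_i-\gamma)+\alpha\left[(1-\gamma)\sigma-\omega w_i\pi_i\right]+\frac{\alpha^2}4\left[\rho_i^2-(H\rho)_i^2\right].\tag{14}$$

Throughout, $\sigma\in[0,1]$.

*Safe targets.* For Algorithm 2, $\omega\|\varphi\xi\|\le2\sqrt n$, so $\|\rho\|\le3\sqrt{n/\gamma}$. For $\alpha\le4/5$, (14) gives

$$f_i/\alpha\ge(1-\gamma)\sigma-\frac\gamma4-\frac{9\alpha n}{4\gamma}.$$

In the range stated in (b), a constant $\sigma<1$ makes this nonnegative.

For Algorithm 1, let $\lambda$ be the midpoint of the range of the entries of $\xi$. Since $\|\xi\|^2\le n/\gamma$, we have $|\lambda|\le\sqrt{n/\gamma}$ and $\|\xi-\lambda e\|_\infty\le\sqrt{n/(2\gamma)}$. Now $H(\varphi\xi)=H(\varphi(\xi-\lambda e))+\lambda\sqrt w$, so

$$|(H\rho)_i|\le\frac n{4\sqrt{2\gamma}}+O(\sqrt{nw_i}),\qquad \frac{(H\rho)_i^2}4\le\frac{n^2}{128\gamma}+O(n^{3/2}w_i).$$

For $\alpha=O(n^{-2})$, the resulting lower bound on $f_i$ is smallest at $w_i=\gamma$. Thus

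$$f_i/\alpha\ge(1-\gamma)\sigma-\frac\gamma4-\frac{\alpha n^2}{128\gamma}-O(n^{-1/2}).$$

Since $128\gamma(1-\frac54\gamma)=32\gamma(4-5\gamma)$, a constant $\sigma<1$ works in the range stated in (a).

*Unsafe targets.* Any reflection $H$ and any $w\ge\gamma e$ with $e^Tw=n$ arise from a problem: take $x=s=\sqrt w$, and let the null space of $A$ be the $+1$ eigenspace of $H$.

Let $w_1=w_2=w_3=\gamma$, with the other weights equal. Put $\varphi=\sqrt{n/2}\,(e_2-e_3)$. Let $\nu_0$ be the normalized projection of $e_2+e_3$ onto the orthogonal complement of $\sqrt w$, and put

$$\nu=\frac{\sqrt\gamma}n\varphi+\sqrt{1-\gamma/n}\ \nu_0.$$

Then $\|\nu\|=1$, $\nu^T\varphi=\sqrt{w_1}$ and $\nu^T\sqrt w=0=\varphi_1$. Consequently $\sqrt w+\varphi$ and $e_1+\nu$ are both orthogonal to $\sqrt w-\varphi$ and $e_1-\nu$. So there is a reflection with $H\sqrt w=\varphi$ and $He_1=\nu$.

Here $\pi_1=1/4$ and $\rho_1=O(1)$. Also $\nu^Tw^{-1/2}=\nu^T(w^{-1/2}-\sqrt w)=O(1)$. Hence

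$$(H\rho)_1=\nu^T\rho=(1+o(1))\frac{\omega n}{4\sqrt{2\gamma}}.$$

For Algorithm 1, (14) gives

$$f_1/\alpha\le1-\tfrac54\gamma-(1+o(1))\frac{\alpha n^2}{128\gamma}.$$

For Algorithm 2, $\omega\sim2\sqrt{2\gamma/n}$, and $f_1/\alpha\le1-\gamma-(1+o(1))\alpha n/16$. These estimates complete (a) and (b). They also prove (c) for $\alpha_t\ge16/n$.

For smaller targets in (c), keep $w$ and choose a reflection with $\varphi_1=0$ and $\varphi_i=\sqrt{nw_i/(n-\gamma)}$ for $i>1$. Then $\omega=1-o(1)$, $\pi_1=1/4$ and $\rho_1=O(1)$. So $f_1/\alpha\le1-\frac54\gamma+o(1)<0$. □

**Corollary 6.2** *Fix $\gamma<4/5$ and let $n$ be large. With the best fixed safe target, the worst-case number of iterations per unit of $\log(1/\epsilon)$, as $\epsilon\to0$, is*

$$(1+o(1))\frac{n^2}{32\gamma(4-5\gamma)}\quad\text{for Algorithm 1},\qquad \Theta(n)\quad\text{for Algorithm 2}.$$

*The leading constant for Algorithm 1 is smallest at $\gamma=2/5$.*

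**Proof:** For large $n$, all safe targets are below $\alpha^*$. The lower bounds follow from Theorems 6.1 and 4.2(b). For targets in the stated safe ranges the gap tends to zero, and Theorem 3.2 gives the upper bounds. □

## 7 Final Remarks

Taking the smallest feasible barrier parameter can keep the iterates on a part of the boundary where long steps are impossible. For $n(1-\gamma)\ge5$ and $\mu\ge0$, no rule for the target avoids this, and (4) gives the exact cost.

All results concern the feasible algorithms in exact arithmetic. Theorem 3.2 is local and does not give a global $O(\sqrt n\log\frac n\epsilon)$ bound. Negative barrier parameters are covered only for fixed targets below $\alpha^*$ and for greedy steps, so other rules that use them may be faster. We have not decided whether Algorithm 1 always converges with a fixed target somewhat above the threshold of Theorem 6.1, where the gap may occasionally increase. A version of Theorem 5.1 for Algorithm 2 is also open.

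## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, **2**, 140-178, 2018.

[2] J.F. Bonnans and C.C. Gonzaga. Convergence of interior point algorithms for the monotone linear complementarity problem. *Mathematics of Operations Research*, **21**, 1-25, 1996.

[3] C. Cartis. Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming. *Applied Numerical Mathematics*, **59**, 1110-1119, 2009.

[4] C.C. Gonzaga. The largest step path following algorithm for monotone linear complementarity problems. *Mathematical Programming*, **76**, 309-332, 1997.

[5] S. Mehrotra. On the implementation of a primal-dual interior point method. *SIAM Journal on Optimization*, **2**, 575-601, 1992.

[6] M. Mut and T. Terlaky. A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes. *Optimization Online*, 2014.

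[7] C. Roos, T. Terlaky, and J.-Ph. Vial. *Theory and Algorithms for Linear Optimization: An Interior Point Approach.* Wiley, Chichester, 1997.

[8] M. Salahi, J. Peng, and T. Terlaky. On Mehrotra-type predictor-corrector algorithms. *SIAM Journal on Optimization*, **18**, 1377-1397, 2007.

[9] M. Salahi and T. Terlaky. Postponing the choice of the barrier parameter in Mehrotra-type predictor-corrector algorithms. AdvOl-Report 2005/16, McMaster University, 2005. Journal version: *European Journal of Operational Research*, **182**, 502-513, 2007. Statements and numbers are cited from the report.

[10] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, **62**, 233-252, 1996.

[11] F.R. Villas-Bôas and C. Perin. Postponing the choice of penalty parameter and step length. *Computational Optimization and Applications*, **24**, 63-81, 2003.

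[12] S.J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.

[13] Y. Yang. An efficient polynomial interior-point algorithm for linear programming. arXiv:1304.3677.

[14] Y. Ye and K.M. Anstreicher. On quadratic and $O(\sqrt nL)$ convergence of a predictor-corrector algorithm for LCP. *Mathematical Programming*, **62**, 537-551, 1993.

## 8 Appendix

The first lemma collects estimates of a standard kind [2, 12, 14]. We prove them in the form used above.

**Lemma 8.1** *On $\mathcal N_\infty^-(\gamma)$, as $\mu_g\to0$,*

$$UE_B-E_BU=O(\mu_g),\qquad UE_Be=O(\mu_g),\qquad (I-U)E_Ne=O(\mu_g),$$

*where $E_B,E_N$ are the coordinate projectors. Hence $u^a$ and $u^0$ equal $-E_Ne+O(\mu_g)$, while $v^a$ and $v^0$ equal $-E_Be+O(\mu_g)$.*

**Proof:** The identity $x^Ts^*+s^Tx^*=n\mu_g$ gives $x_N,s_B=O(\mu_g)$. Since $x_is_i\ge\gamma\mu_g$, the entries of $x_B$ are bounded away from zero.

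Let $u$ be in the range of $U$, so that $A(xu)=0$. Using a fixed right inverse of the restriction map from the null space of $A$ to its $N$-parts, choose a null vector $x'$ with $x'_N=x_Nu_N$ and $\|x'\|=O(\mu_g)\|u\|$. Then $u-x'/x$ is in the range of $U$ and differs from $E_Bu$ by $O(\mu_g)\|u\|$. Thus $(I-U)E_BU=O(\mu_g)$. Subtracting this operator from its adjoint proves the first estimate.

The vector $e-s^*/s$ is in the kernel of $U$ and equals $e$ on $B$. The vector $e-x^*/x$ is in the range of $U$ and equals $e$ on $N$. Applying the first estimate to them proves the other two. The claims on $u^a$ and $v^a$ follow. They give $\pi=O(\mu_g)$, and hence the claims on $u^0$ and $v^0$. □

For problem (8), let $P$ be the $w$-orthogonal projector of $\mathbb R^B$ onto $q/x_B$, and put

$$K=(I-P)\operatorname{diag}(x_B)^{-1}G\operatorname{diag}(z),\qquad K'=-\operatorname{diag}(s_N)^{-1}G^T\operatorname{diag}(s_B).$$

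**Lemma 8.2** *On $\mathcal R(\eta)$ with $\eta$ small, $K$, $K'$, $1-\omega$, $u_B^0$ and $v_N^0$ are $O(\mu_g)$, and*

$$\delta_B=w_B\,P(w_B^{-1})+O(\mu_g),\qquad \delta_N=O(\mu_g),$$

$$\pi_B=Ke+O(\mu_g^2),\qquad \pi_N=K'e+O(\mu_g^2),$$

$$\chi_B=(1-\omega)Ke+(I-P)\big((Ke)^2\big)+KK'e+O(\mu_g^3),$$

$$\chi_N=(1-\omega)K'e+(K'e)^2+K'Ke+O(\mu_g^3).$$

*The constants are locally uniform in $p,\bar c,q,G$.*

**Proof:** On $\mathcal R(\eta)$ we have $s_B=O(\mu_g)$, $s_N=\bar c+O(\mu_g)$ and $z=O(\mu_g)$. Hence $K,K'=O(\mu_g)$. The equations $q^Ts_B=0$ and $q^T\Delta s_B=0$ say that $Pe=0$ and $Pv_B=0$. So the Newton system with $u+v=r$ becomes

$$u_B=Pr_B+Ku_N,\qquad v_N=K'v_B.\tag{15}$$

Its solution satisfies $\|u\|,\|v\|=O(\|r\|)$. Taking $r=w^{-1}$ gives the formulas for $\delta$.

For $r=-e$ we get $u_B^a=Ku_N^a=-Ke+O(\mu_g^2)$ and $v_N^a=-K'e+O(\mu_g^2)$. This gives $1-\alpha_a=O(\mu_g)$ and the formulas for $\pi$. Moreover, $Pu_B^a=0$ and $\pi_B=-u_B^a-(u_B^a)^2$, so

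$$P\pi_B=-P\big((Ke)^2\big)+O(\mu_g^3).$$

Let $(u',v')=(u^0-u^a,\,v^0-v^a)$, which corresponds to $r=-\omega\pi$. By (15), $u'_B$ and $v'_N$ are $O(\mu_g^2)$. Hence $v'_B=-Ke+O(\mu_g^2)$ and $u'_N=-K'e+O(\mu_g^2)$. Substituting these into (15) gives

$$u'_B=P\big((Ke)^2\big)-KK'e+O(\mu_g^3),\qquad v'_N=-K'Ke+O(\mu_g^3).$$

The formulas for $\chi$ now follow from $\chi=(1-\omega)\pi+u'v^a+u^av'+u'v'$. All the constants depend only on $n$, $\gamma$, upper bounds for the data, and positive lower bounds for $p$ and $\bar c$. □
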